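# The Sample Complexity of Linear Autoregressive Models in Terms of Vocabulary Size

Claude

*Autonomous unpublished manuscript*

## Abstract

An autoregressive model answers a prompt after generating intermediate tokens, which are often missing from the training data. We ask how many prompt–answer pairs are needed to learn such a model. A sharp answer was recently obtained for linear models with two tokens and very long generations. This paper gives the answer, up to logarithmic factors, for every vocabulary size $q$, every generation length $T$, and every context length $d$ above an absolute constant. The Natarajan dimension, and hence the sample complexity at fixed accuracy, is
$$\widetilde\Theta\big(q^2d\cdot\min\{T,\ q\sqrt T,\ d\}\big).$$
Thus the cost per parameter grows linearly for the first $q^2$ hidden tokens and like a square root afterwards, until it saturates at $d$. We also show that the square-root regime disappears once the scores contain interactions between positions. Both lower bounds use a new encoding of real numbers in a weight vector, from which a moving pattern of tokens reads the same number at an inverse-polylogarithmic fraction of its positions on average.

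## 1 Introduction

Language models solve many tasks by applying one next-token predictor repeatedly and returning the last token. When the intermediate tokens are observed in training, the sample complexity is essentially that of the predictor itself (Joshi et al., 2025). When only the answer is observed, it may grow with the number of generated tokens at essentially any rate between constant and linear (Hanneke et al., 2026). This raises the question of which rate holds for concrete models.

The basic example is the linear model, studied by Malach (2024) and, with weights shared across steps, by Joshi et al. (2025). Given a vocabulary $\Sigma=\{0,\dots,q-1\}$ and a prompt $(z_{1-d},\dots,z_0)\in\Sigma^d$, it generates
$$z_t=\operatorname*{arg\,max}_{a\in\Sigma}\ \sum_{j=1}^d W(a,j,z_{t-j}),\qquad t=1,\dots,T, \tag{1}$$
and answers $z_T$. It has $q^2d$ parameters. Standard counting bounds its dimension by $\widetilde O(q^2d\min\{T,d\})$. Doron-Arad et al. (2026b) proved that this is sharp when $q=2$ and $T\ge d^2$. Their result does not cover large vocabularies or generations that fit in the context, which is the usual situation for language models.

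We determine the dependence on all three quantities. There are two main ideas.

- Many labels can be stored in the digits of each parameter and extracted by a decoder that is independent of the labels. Extraction must consult the same number repeatedly, although the prompt moves past the weights. We resolve this by a recursive Chinese-remainder encoding.
- The last $\tau$ tokens act through only $q^2\tau$ weights, so they influence the scores at about $q^2\tau$ scales. This limits the speed of every decoder.

Our contributions are as follows.

- We prove nearly matching bounds for (1) in all three regimes of $T$. See Theorem 2.1.
- We prove nearly matching bounds for scores with interactions of any fixed order $r\ge2$, where only two regimes occur. See Theorem 2.2.
- We deduce the factor by which observing the intermediate tokens reduces the sample complexity of these models.

Section 2 states and discusses the theorems, and Section 3 concludes. All proofs are in the appendix.

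## 2 Main results and further interpretation

### 2.1 Main results

A *generator of order $r$* has scores $S_a:\Sigma^d\to\mathbb R$ for $a\in\Sigma$, each of which is a sum of functions of at most $r$ coordinates. It produces
$$z_t=\operatorname*{arg\,max}_{a\in\Sigma}S_a(z_{t-1},\dots,z_{t-d}),$$
with ties resolved in favor of the smallest token. Let $\mathcal F_r(q,d,T)$ be the class of the resulting maps from prompts to $z_T$. Order one is the model (1).

The *Natarajan dimension* $\operatorname{Ndim}$ is the largest $n$ for which there are $n$ prompts and two-element sets $B_1,\dots,B_n\subseteq\Sigma$ such that every element of $B_1\times\dots\times B_n$ occurs as a vector of answers. The *graph dimension* $\operatorname{Gdim}$ is the largest number of labeled prompts on which every pattern of correct and incorrect answers occurs. Clearly $\operatorname{Ndim}\le\operatorname{Gdim}$, and both equal the VC dimension when $q=2$.

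**Theorem 2.1.** *There are absolute constants $c,C,d_0>0$ such that the following holds. For any $q\ge2$, $d\ge d_0$, and $T\ge1$, set $k=\min\{T,q\sqrt T,d\}$. Then*
$$\frac{c\,q^2dk}{\log^2(2k)}\le\operatorname{Ndim}\mathcal F_1(q,d,T)\le\operatorname{Gdim}\mathcal F_1(q,d,T)\le C\,q^2dk\log(qd).$$

Some restriction on $d$ is necessary, since there are only $q$ prompts when $d=1$. For $d\ge q^2$, the theorem gives three regimes.

| Generation length | Dimension, up to logarithmic factors |
|---|---|
| $T\le q^2$ | $q^2dT$ |
| $q^2\le T\le d^2/q^2$ | $q^3d\sqrt T$ |
| $T\ge d^2/q^2$ | $q^2d^2$ |

For $d\le q^2$, the middle regime is absent and saturation occurs at $T=d$. The next theorem shows that interactions remove the middle regime for every vocabulary.

**Theorem 2.2.** *For each $r\ge2$ there are constants $c,C,d_0>0$, depending only on $r$, such that the following holds. For any $q\ge2$, $d\ge d_0$, and $T\ge1$, set $k=\min\{T,d\}$. Then*
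$$\frac{c\,q^{r+1}d^rk}{\log^{2r}(2k)}\le\operatorname{Ndim}\mathcal F_r(q,d,T)\le\operatorname{Gdim}\mathcal F_r(q,d,T)\le C\,q^{r+1}d^rk\log(qd).$$

### 2.2 Further interpretation

#### 2.2.1 Connection to chain-of-thought supervision

For small $\varepsilon$ and $\delta$, realizable PAC learning of a nontrivial class requires $\Omega((\operatorname{Ndim}+\log\frac1\delta)/\varepsilon)$ examples, and $O((\operatorname{Gdim}\log\frac1\varepsilon+\log\frac1\delta)/\varepsilon)$ examples suffice (Daniely et al., 2015). At fixed confidence, learning (1) from answers therefore takes $\widetilde\Theta(q^2dk/\varepsilon)$ examples.

With the intermediate tokens, $\widetilde O(q^2d/\varepsilon)$ examples suffice (Joshi et al., 2025). Hiding them multiplies this amount by $\min\{T,q\sqrt T,d\}$, up to logarithmic factors. For order $r\ge2$, the corresponding factor is $\min\{T,d\}$.

#### 2.2.2 Origin of the three regimes

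Informally, $k$ is the number of digits that can be extracted per parameter. Each digit takes a step, which gives the limit $T$. The extracted digits must fit in the context, which gives the limit $d$. Finally, each comparison must subtract all earlier digits at their correct scales. Our decoder does this with about $k^2$ uses of the weights acting on generated tokens, and $T$ lags carry $q^2T$ weights. This suggests the limit $q\sqrt T$, which Appendix C proves for arbitrary weights.

#### 2.2.3 Related work

For binary linear generators, Joshi et al. (2025) proved the upper bound $O(d\min\{T,d\})$ and asked whether hiding the intermediate tokens has a real statistical cost. Doron-Arad et al. (2026a) proved an $\Omega(d)$ lower bound, and Doron-Arad et al. (2026b) proved $\Omega(d^2)$ for $T\ge d^2$. Our construction recovers the latter bound without logarithmic loss; see Section A.2. We know of no published bound that determines the dependence on $T$ for a general vocabulary.

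Storing labels in the digits of weights is the bit-extraction technique of Bartlett et al. (1998, 2019). As in Shen et al. (2022), we confine all target-dependent information to one linear map between a fixed addressing stage and a fixed decoder. Doron-Arad et al. (2026b) extract digits autoregressively by successive comparisons, using $\Theta(d)$ tokens per digit. Our first regime requires polylogarithmically many tokens per digit, which Proposition B.1 makes possible. Its recursion, from length $n$ to about $\sqrt n$ at a constant loss, is similar to that of Schönhage and Strassen (1971). Sidon sets were used to merge several update rules into one by Magen et al. (2026) and Doron-Arad et al. (2026b). Proposition B.2 is a version of this device.

The upper bound uses the integer-weight argument of Muroga et al. (1961) and a variant of Goemans' lemma on geometrically growing subset sums (see Radzik, 1998; Goemans et al., 2017). Recording only the scales that distinguish a set of keys is familiar from fusion trees (Fredman and Willard, 1993).

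## 3 Conclusion

We have determined, up to logarithmic factors, how vocabulary size, context length, and generation length govern the cost of learning linear and higher-order autoregressive models from their answers. The exact logarithmic factors remain open. Our lower bounds use greedy decoding and weights of high precision. They do not address bounded precision or low-rank token embeddings.

## A Proofs of main theorems

We first fix notation and then derive the main theorems from auxiliary theorems, which are proved in Appendices B and C.

### A.1 Notations

- Logarithms have base two, and $\mathbb 1[\cdot]$ is an indicator.
- We identify $\mathbb Z_n$ with $\{0,\dots,n-1\}$.
- At time $t$, the token at time $t-j$ has *lag* $j$.
- We abbreviate $\mathcal F_r(q,d,T)$ to $\mathcal F_r$.

### A.2 Proof of Theorem 2.1

We need an upper bound, a construction, and a simple estimate for short generations.

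**Theorem A.1.** *For $d\ge r$,*
$$\operatorname{Gdim}\mathcal F_r\le C_r\,q^{r+1}d^r\min\{T,d\}\log(qd).$$
*Moreover, for every integer $1\le\tau\le d$,*
$$\operatorname{Gdim}\mathcal F_1\le C\,q^2d\,\big(q^2\tau+\lceil T/\tau\rceil\big)\log(qd).$$

**Theorem A.2.** *There are absolute constants $c>0$ and $Q\ge1$ with the following property. Let $m=\lfloor q/2\rfloor$, let $1\le\mu\le m$ and $\tau\ge3$ be integers, and let $H$ be a positive multiple of $4\mu^2$. Set*
$$K=\mu^2(\tau-1),\qquad N=H\tau,\qquad L=\min\{K,H/2\}.$$
*If $d\ge2QN$ and $T\ge QK\tau$, then $\operatorname{Ndim}\mathcal F_1\ge c\,m^2NK/\log^2L$.*

**Lemma A.3.** *If $T\le d/2$, then $\operatorname{Ndim}\mathcal F_r\ge(q-1)^{r+1}\lfloor d/(2r)\rfloor^r$.*

*Proof of Theorem 2.1.* If $k=\min\{T,d\}$, the upper bound is the first part of Theorem A.1. Otherwise $k=q\sqrt T$, so $T\ge q^2$ and $q\sqrt T\le d$. Take $\tau=\lceil\sqrt T/q\rceil\le d$ in the second part. Both $q^2\tau$ and $\lceil T/\tau\rceil$ are then at most $2k$.

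For the lower bound, take $Q$ from Theorem A.2 and set $d_0=2(24Q)^2$. If $k<24Q$, then $\sqrt T\le k$, so $T\le d/2$ and Lemma A.3 suffices. Otherwise put
$$\kappa=\frac{k}{24Q}\ge1,\qquad \mu=\min\{m,\lfloor\sqrt\kappa\rfloor\},\qquad \tau=1+2\lfloor\kappa/\mu^2\rfloor.$$
Then $\kappa\le K\le2\kappa$ and $\mu^2\tau\le3\kappa$.

If $\mu=\lfloor\sqrt\kappa\rfloor$, then $\tau\le12$ and $K\tau\le24\kappa\le T/Q$. If $\mu=m\ge q/3$, then $K\tau\le54\kappa^2/q^2\le T/Q$.

Let $H$ be the largest multiple of $4\mu^2$ with $H\tau\le d/(2Q)$. It is positive because $4\mu^2\tau\le12\kappa\le d/(2Q)$, and hence $N\ge d/(4Q)$. Since $2\le L\le K\le k$, Theorem A.2 gives the result. ∎

When $q=2$ and $T\ge d^2$, these choices give $k=d$, $\tau\ge\kappa$, and $H\le12$. The lower bound is then $\Omega(d^2)$.

### A.3 Proof of Theorem 2.2

**Theorem A.4.** *For each $r\ge2$ there are constants $c>0$ and $Q\ge1$ with the following property. Let $K\ge2$ be an integer and $N$ a positive multiple of $2K$. If $d\ge2QN$ and $T\ge QK$, then $\operatorname{Ndim}\mathcal F_r\ge c\,q^{r+1}N^rK/\log^{2r}K$.*

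*Proof of Theorem 2.2.* The upper bound is in Theorem A.1. Take $d_0=\max\{16Q,2r\}$. If $k<8Q$, then $T\le d/2$ and Lemma A.3 suffices. Otherwise apply Theorem A.4 with
$$K=\lfloor k/(4Q)\rfloor,\qquad N=2K\lfloor d/(4QK)\rfloor\in[d/(4Q),\,d/(2Q)].\qquad∎$$

It remains to prove the lemma.

*Proof of Lemma A.3.* Choose disjoint sets $I_1,\dots,I_r\subseteq\{T,\dots,d-1\}$ of size $\lfloor d/(2r)\rfloor$. Consider nonzero tokens $a,x_1,\dots,x_r$ and lags $j_l\in I_l$. The associated prompt has $z_{T-d}=a$, $z_{T-j_l}=x_l$, and zeros elsewhere. Given labels $\lambda(a,\mathbf j,\mathbf x)\in\{0,1\}$, set $S_0=0$ and
$$S_a=\mathbb 1[z_{t-d}=a]-\tfrac32+\sum_{\mathbf j,\mathbf x}\lambda(a,\mathbf j,\mathbf x)\prod_{l=1}^r\mathbb 1[z_{t-j_l}=x_l]\qquad(a\ne0).$$
At time $T$ these scores involve only the prompt. The answer is $a$ if the label is $1$, and $0$ otherwise. ∎

## B Proofs of Theorems A.2 and A.4

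### B.1 Sketch of proof

1. Pack the labels into real numbers with digits $\pm1$.
2. Encode these numbers so that a moving pattern of tokens reads the same number many times.
3. At each such time, compare the number with the sum of its known digits to obtain another digit.
4. Carry this out on a bounded number of parallel sequences, and merge them into one.

The second and fourth steps rely on two propositions.

A *memory of length $n$* is a finite family $(X_i,\Lambda_i)_{i\in I}$ of pairs of subsets of $\mathbb Z_n$ with the following property. For every $v\in\mathbb R^I$ there is $w\in\mathbb R^{\mathbb Z_n}$ such that $\sum_jw_j=0$ and
$$\sum_{\xi\in X_i}w_{\xi+t}=v_i\qquad\text{for all }i\in I,\ t\in\Lambda_i. \tag{2}$$
We say that $w$ *stores* $v$. The *capacity* is $\sum_i|\Lambda_i|$. At most $n$ of the sets $\Lambda_i$ are nonempty, so the largest capacity $M(n)$ is at most $n^2$.

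**Proposition B.1.** *There is an absolute constant $c>0$ such that $M(n)\ge c\,n^2/\log^2n$ for all $n\ge2$.*

A *system* with $J$ tracks, window $N$, and order $r$ generates sequences $y^1,\dots,y^J\in\Sigma^{\mathbb Z}$. Their values at times $t\le-2$ form a given *history*. For $t\ge-1$, the token $y^\alpha_t$ maximizes a time-invariant score $S^\alpha_a$, with the same tie rule as before. Each score is a sum of functions of at most $r$ variables $y^\gamma_{t-j}$. Here either $1\le j\le N$, or $j=0$ and $\gamma<\alpha$.

**Proposition B.2.** *For every $J$ there is an integer $Q$ with the following property. Fix $n$ histories. Suppose that each $\lambda\in\{0,1\}^n$ is assigned a system with $J$ tracks, window $N$, and order $r$ such that, from the $i$-th history,*

1. *the tokens at time $-1$ do not depend on $\lambda$, and*
2. *$y^J_t=\lambda_i$ for all $t\ge t_1-1$, where $t_1\ge1$ is fixed.*

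*Then $\operatorname{Ndim}\mathcal F_r(q,d,T)\ge n$ whenever $d\ge2QN$ and $T\ge Qt_1$.*

A track with scores $\mathbb 1[y_{t-N}=a]$ continues any $N$-periodic history. We call it a *periodic track*. Its content may depend on the query, since that content belongs to the history.

### B.2 Constructive proof of Theorem A.2

We build a system of order one with window $N$. Its ten tracks are, in order,
$$\mathsf E,\ \mathsf C,\ \mathsf D,\ \mathsf V,\ \mathsf P,\ \mathsf G,\ \mathsf Z,\ \mathsf R^+,\ \mathsf R^-,\ \mathsf O.$$
Unspecified history values are zero.

**Step 1: Store the labels.**

Fix a memory $(X_i,\Lambda_i)_{i\in I}$ of length $L$ and capacity $M(L)$. A *bank* is an integer tuple $b=(a_0,x,e,\nu)$ with
$$m\le a_0<2m,\qquad 1\le x\le m,\qquad 1\le e\le\tau,\qquad 0\le\nu<\lfloor H/(2L)\rfloor.$$
A *query* is a triple $(b,i,s)$ with $0\le s<K$ and $(s\bmod H)\in\Lambda_i$.

For given $b$ and $i$, the number of such $s$ is at least $\max\{1,\lfloor K/H\rfloor\}|\Lambda_i|\ge K|\Lambda_i|/(4L)$. Hence the number of queries is at least
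$$m^2\tau\cdot\frac H{4L}\cdot\frac K{4L}\cdot M(L)\ \ge\ \frac{c\,m^2NK}{16\log^2L}. \tag{3}$$

Let $\lambda$ be any binary labeling of the queries, extended by zero to the other triples. Define
$$v_{b,i}=\sum_{s=0}^{K-1}\big(2\lambda(b,i,s)-1\big)2^{-s},$$
and let $w^b$ store $(v_{b,i})_{i\in I}$. For each bank $b=(a_0,x,e,\nu)$, put
$$U\big(a_0,\ (2L\nu+h)\tau+e,\ x\big)=w^b_{h\bmod L}\qquad(0\le h<2L).$$
These arguments are distinct, and their lags lie in $[1,N]$. Set $U=0$ elsewhere.

**Step 2: Assign a time and a token to each digit.**

Digit $s$ will be determined at time $s\tau$. It will be recorded at time $p(s)$ by the token $\ell(s)$, where
$$p(s)=s\tau+\lfloor s/\mu^2\rfloor+1,\qquad \ell(s)=1+\big(\lfloor s/\mu\rfloor\bmod\mu\big).$$
For $0\le s<K$ we have $s\tau<p(s)<(s+1)\tau$. Two further facts hold in this range.

(a) *The times $p(s)$ are distinct modulo $N$.* A congruence modulo $\tau$ forces $\lfloor s/\mu^2\rfloor=\lfloor s'/\mu^2\rfloor$. A congruence modulo $N$ then forces $s\equiv s'\pmod H$, while $|s-s'|<\mu^2\le H$.

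(b) *The pair $(\ell(s),\,p(s)\bmod\mu\tau)$ determines $s$.* Its second entry is $(s\bmod\mu)\tau+\lfloor s/\mu^2\rfloor+1$, which determines $s\bmod\mu$ and $\lfloor s/\mu^2\rfloor$. Its first entry supplies the remaining base-$\mu$ digit.

For $0\le a<\mu$, define $F(a,j,y)=2^{-s}$ if
$$y=\ell(s)\quad\text{and}\quad p(s)\equiv a\tau-j\pmod{\mu\tau}$$
for some $0\le s<K$, and $F(a,j,y)=0$ otherwise. This is well defined by (b).

**Step 3: Define the control tracks.**

Fix a query $(b,i,s_*)$ with $b=(a_0,x,e,\nu)$. The first five tracks are periodic:
$$\mathsf E_t=\mathbb 1[\tau\mid t],\qquad \mathsf C_t=\lfloor t/\tau\rfloor\bmod\mu,\qquad \mathsf V_t=\mathbb 1[t\equiv p(s_*)\ (\mathrm{mod}\ N)],$$
$$\mathsf D_t=a_0\,\mathbb 1[t\equiv u\tau\ (\mathrm{mod}\ N)\text{ for some }u\in\Lambda_i],$$
$$\mathsf P_t=x\,\mathbb 1[t\equiv-(2L\nu+\xi)\tau-e\ (\mathrm{mod}\ N)\text{ for some }\xi\in X_i].$$

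Suppose $u=s\bmod H$ lies in $\Lambda_i$. At time $s\tau$, the nonzero tokens of $\mathsf P$ in the window have lags $(2L\nu+\xi+u)\tau+e$ for $\xi\in X_i$. Since $\xi+u<2L$, equation (2) gives
$$\sum_{j=1}^NU(a_0,j,\mathsf P_{s\tau-j})=v_{b,i}. \tag{4}$$

The history of $\mathsf G$ has the token $\ell(s)$ at time $(s-\mu^2)\tau$ for $0\le s<\mu^2$. Token $0$ has score zero, and a token $a\ne0$ has score
$$\mathbb 1[\mathsf G_{t-\mu^2\tau-1}=a]-\mathbb 1[\mathsf E_t=1]-\tfrac12.$$
Thus each token is copied with delay $\mu^2\tau+1$ until its copy would fall on a multiple of $\tau$. It is copied exactly $\tau-1$ times. Consequently, for $t\ge-1$, we have $\mathsf G_t=\ell(s)$ if $t=p(s)$ with $0\le s<K$, and $\mathsf G_t=0$ otherwise.

**Step 4: Define the comparison and the registers.**

The score of a token $a$ on track $\mathsf Z$ is
$$\begin{cases}
A\,\mathbb 1[\mathsf C_t=a]+\sum_{j=1}^N\big(F(a,j,\mathsf R^+_{t-j})-F(a,j,\mathsf R^-_{t-j})\big),&0\le a<\mu,\\[2pt]
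A\,\mathbb 1[\mathsf D_t=a]+\sum_{j=1}^NU(a,j,\mathsf P_{t-j}),&m\le a<2m,\\[2pt]
0,&\text{otherwise.}
\end{cases} \tag{5}$$
Choose $A$ larger than twice every possible absolute value of these sums. If $\mathsf D_t=0$, then $\mathsf Z_t=\mathsf C_t<m$. If $\mathsf D_t=a_0$, then $\mathsf Z_t$ is whichever of $\mathsf C_t$ and $a_0$ has the larger sum.

Write
$$\beta_s=\mathbb 1[\mathsf Z_{s\tau}\ge m],\qquad B_t=\sum_{j=1}^{\tau-1}\mathbb 1[\mathsf Z_{t-j}\ge m].$$
The event $\mathsf Z_t\ge m$ occurs only at multiples of $\tau$. Hence $B_t\in\{0,1\}$ and $B_{p(s)}=\beta_s$.

On both registers, token $0$ has score zero. The scores of $a\ne0$ on $\mathsf R^+$ and $\mathsf R^-$ are, respectively,
$$2\cdot\mathbb 1[\mathsf R^+_{t-N}=a]+\mathbb 1[\mathsf G_t=a]+B_t-\tfrac32,$$
$$2\cdot\mathbb 1[\mathsf R^-_{t-N}=a]+\mathbb 1[\mathsf G_t=a]+(1-B_t)-\tfrac32.$$

If $\mathsf G_t=0$, both registers copy their values from time $t-N$. If $t=p(s)$, both of those values are zero by (a) and induction on $t$. The token $\ell(s)$ is then written to $\mathsf R^+$ if $\beta_s=1$, and to $\mathsf R^-$ if $\beta_s=0$. These tokens and their copies at times $p(s)+N,p(s)+2N,\dots$ are the only nonzero register entries.

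Finally, on $\mathsf O$, token $0$ has score zero, tokens $a\ge2$ have score $-1$, and token $1$ has score
$$2\cdot\mathbb 1[\mathsf O_{t-1}=1]+\mathbb 1[\mathsf R^+_t\ne0]+\mathbb 1[\mathsf V_t=1]-\tfrac32. \tag{6}$$
By (a), $\mathsf O_t=\beta_{s_*}$ for all $t\ge p(s_*)$, and in particular for all $t\ge K\tau-1$.

**Step 5: Verify the digits.**

We prove $\beta_s=\lambda(b,i,s)$ for $0\le s<K$ by induction. If $(s\bmod H)\notin\Lambda_i$, both sides are zero.

Otherwise, consider the window at time $s\tau$. It contains exactly one register entry for each $s'<s$, and no other nonzero register entry. The lag $j$ of that entry satisfies $j\equiv s\tau-p(s')\pmod N$. With $a=\mathsf C_{s\tau}=s\bmod\mu$, this implies $p(s')\equiv a\tau-j\pmod{\mu\tau}$. The first sum in (5) is therefore
$$\sum_{s'<s}(2\beta_{s'}-1)2^{-s'}.$$
By (4) and the induction hypothesis, the sum for $a_0$ minus this sum equals
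$$\big(2\lambda(b,i,s)-1\big)2^{-s}+\sum_{s<s'<K}\big(2\lambda(b,i,s')-1\big)2^{-s'}.$$
The last sum has absolute value less than $2^{-s}$. Hence $\beta_s=\lambda(b,i,s)$.

The histories do not depend on $\lambda$. Only the scores of $\mathsf Z$ do, and $\mathsf Z_{-1}=\mathsf C_{-1}$ because $\mathsf D_{-1}=0$. Proposition B.2 applies with $t_1=K\tau$, and (3) completes the proof. ∎

### B.3 Constructive proof of Theorem A.4

**Step 1: Store the labels.**

Fix a memory of length $K$ and capacity $M(K)$, and let $w^i$ store the $i$-th unit vector. An *address* is a triple $g=(x,\nu,i)$ with $1\le x<q$, $0\le\nu<N/(2K)$, and $i\in I$. Put $\Lambda_g=\Lambda_i$.

Let $\pi^g$ be the $N$-periodic sequence equal to $x$ at times congruent to $-(2K\nu+\xi)-1$ with $\xi\in X_i$, and zero elsewhere. For a sequence $\pi$, define
$$\rho_g(\pi,t)=\sum_{h=0}^{2K-1}w^i_{h\bmod K}\,\mathbb 1[\pi_{t-2K\nu-h-1}=x].$$
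The calculation leading to (4) gives
$$\rho_{g'}(\pi^g,t)=\mathbb 1[g'=g]\qquad\text{if }(t\bmod N)\in\Lambda_g. \tag{7}$$

For $\mathbf g=(g_1,\dots,g_r)$, put $\Lambda_{\mathbf g}=\bigcap_l\Lambda_{g_l}$. A query is a triple $(a,\mathbf g,s)$ with $a\ne0$ and $s\in\Lambda_{\mathbf g}$.

Let $n_s$ count the addresses $g$ with $s\in\Lambda_g$. Then $\sum_sn_s=(q-1)NM(K)/(2K)$. By convexity, the number of queries is
$$(q-1)\sum_{s=0}^{K-1}n_s^r\ \ge\ (q-1)^{r+1}K\Big(\frac{N\,M(K)}{2K^2}\Big)^r. \tag{8}$$
Given a labeling $\lambda$, extend it by zero and put $v_{a,\mathbf g}=\sum_{s=0}^{K-1}(2\lambda(a,\mathbf g,s)-1)2^{-s}$.

**Step 2: Extract the labels.**

For a query $(a_0,\mathbf g,s_*)$, use the periodic tracks $\mathsf P^l=\pi^{g_l}$ for $1\le l\le r$, together with
$$\mathsf E_t=\mathbb 1[N\mid t],\qquad \mathsf D_t=a_0\mathbb 1[(t\bmod N)\in\Lambda_{\mathbf g}],\qquad \mathsf V_t=\mathbb 1[t\equiv s_*\ (\mathrm{mod}\ N)].$$
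Add a track $\mathsf Z$ with zero history and scores
$$S_0=\sum_{s=1}^{K-1}\sum_{j=1}^s2^{j-s}\,\mathbb 1[\mathsf E_{t-s}=1]\,\big(2\cdot\mathbb 1[\mathsf Z_{t-j}\ne0]-1\big),$$
$$S_a=A\big(\mathbb 1[\mathsf D_t=a]-1\big)+\sum_{\mathbf g'}v_{a,\mathbf g'}\prod_{l=1}^r\rho_{g'_l}(\mathsf P^l,t)\qquad(a\ne0).$$
These have order at most $r$, since $r\ge2$. For sufficiently large $A$, we have $\mathsf Z_t\in\{0,\mathsf D_t\}$.

Fix $n\ge0$ and write $\beta_s=\mathbb 1[\mathsf Z_{nN+s}\ne0]$ for $0\le s<K$. At time $nN+s$ we have $S_0=\sum_{s'<s}(2\beta_{s'}-1)2^{-s'}$. If $s\in\Lambda_{\mathbf g}$, then $S_{a_0}=v_{a_0,\mathbf g}$ by (7). The induction in Step 5 of Section B.2 now gives $\beta_s=\lambda(a_0,\mathbf g,s)$.

Add the output track (6), with $\mathsf Z$ in place of $\mathsf R^+$. It equals the label for all $t\ge K-1$. Also $\mathsf Z_{-1}=0$ for every $\lambda$, because $\mathsf D_{-1}=0$. Proposition B.2 applies with $t_1=K$. Combining (8) with Proposition B.1 completes the proof. ∎

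### B.4 Proof of Proposition B.1

The pairs $(\{i\},\{0\})$ for $1\le i<n$ form a memory, so $M(n)\ge n-1>0$. For large $n$, we combine memories of smaller prime lengths.

**Step 1: Choose the primes.**

Let $\mathcal P$ consist of the first $g$ primes, where $g$ is maximal subject to
$$\ell:=1+\sum_{p\in\mathcal P}(p-1)\le n/2.$$
Let $x$ be the next prime. Then $\sum_{p\in\mathcal P}p\ge\ell>n/2-x$. The $i$-th prime is at least $i+1$, so $g\le\sqrt n$. Chebyshev's estimate gives $x=O(g\log g)=O(\sqrt n\log n)$.

**Step 2: Combine the memories.**

For each $p\in\mathcal P$, take a memory of length $p$ and capacity $M(p)$. Let $w^{(p)}$ store arbitrary prescribed values in it, and regard $w^{(p)}$ as a polynomial in $\zeta$. It vanishes at $\zeta=1$.

The polynomials $\zeta-1$ and $1+\zeta+\dots+\zeta^{p-1}$ for $p\in\mathcal P$ are pairwise coprime and have total degree $\ell$. By the Chinese remainder theorem, there is a polynomial $w$ of degree less than $\ell$ with $w(1)=0$ and $w\equiv w^{(p)}\pmod{\zeta^p-1}$ for all $p\in\mathcal P$. In terms of coefficients,
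$$\sum_{j\equiv u\ (\mathrm{mod}\ p)}w_j=w^{(p)}_u\qquad(p\in\mathcal P,\ u\in\mathbb Z_p).$$
Extend $w$ by zeros to length $n$.

For each pair $(X,\Lambda)$ in the memory of length $p$, define sets of integers
$$X'=\{\xi:\ell-n\le\xi<\ell,\ (\xi\bmod p)\in X\},\qquad \Lambda'=\{t:0\le t\le n-\ell,\ (t\bmod p)\in\Lambda\}.$$
The range of $\xi$ is a complete system of residues modulo $n$, so $X'$ may be viewed as a subset of $\mathbb Z_n$. If $t\in\Lambda'$ and $0\le j<\ell$, then $j-t$ lies in that range. Hence
$$\sum_{\xi\in X'}w_{(\xi+t)\bmod n}=\sum_{j=0}^{\ell-1}w_j\,\mathbb 1[((j-t)\bmod p)\in X]=\sum_{\xi\in X}w^{(p)}_{(\xi+t)\bmod p}.$$
The right side is the value prescribed for $(X,\Lambda)$. Thus the pairs $(X',\Lambda')$, taken over all $p\in\mathcal P$, form a memory of length $n$.

**Step 3: Estimate the capacity.**

Since $|\Lambda'|\ge\lfloor n/(2p)\rfloor|\Lambda|$, we obtain
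$$M(n)\ge\sum_{p\in\mathcal P}\frac{n/2-x}{p}\,M(p)\ge(n/2-x)^2\min_{p\in\mathcal P}\frac{M(p)}{p^2}.$$
Put $\psi(n)=M(n)\log^2n/n^2$. Then
$$\psi(n)\ge\Big(1-\frac{2x}n\Big)^2\Big(\frac{\log n}{2\log x}\Big)^2\min_{p\in\mathcal P}\psi(p)\ge(1-\epsilon_n)\min_{p\in\mathcal P}\psi(p),$$
where $\epsilon_n=O(\log\log n/\log n)$.

Choose $n_0$ so that, for all $n\ge n_0$, the preceding steps apply, $x\le n^{2/3}$, and
$$(1-\epsilon_n)\Big(1+\sqrt{\tfrac{3}{2\log n}}\Big)\ge1+\tfrac1{\sqrt{\log n}}.$$
This is possible because $\epsilon_n=o(1/\sqrt{\log n})$. Choose $c>0$ such that $\psi(n)\ge c(1+1/\sqrt{\log n})$ for $2\le n<n_0$. Strong induction extends this inequality to all $n\ge2$. ∎

### B.5 Proof of Proposition B.2

**Step 1: Interleave the tracks.**

Use $2J+4$ *slots* with offsets $\varphi_i=4^i$ for $1\le i\le 2J+4$, and put $Q=4^{2J+5}$. By uniqueness of base-four expansions, a sum of at most three offsets modulo $Q$ determines their multiset.

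At time $t$, slots $2\alpha-1$ and $2\alpha$ both contain $y^\alpha_t$. The last four slots, called *clocks*, contain the token $1$. Let $z_{Qt+\varphi_i}$ be the content of slot $i$ at time $t$, and let $z$ be zero elsewhere.

Each slot has an update rule that reads only earlier positions of other slots. Slot $2\alpha-1$ uses the scores of track $\alpha$, reading track $\gamma$ from slot $2\gamma$. Slot $2\alpha$ copies slot $2\alpha-1$. A clock has the constant scores $\mathbb 1[a=1]$.

In each rule, subtract the score of token $0$ from all scores. Expand the result as a polynomial of degree at most $r$ in the indicators of nonzero tokens. For slot $i$ and token $a$, let $b^i_a$ be the constant term. In the remaining terms, replace the indicator that slot $l$ contains $x$ at time $t-j$ by
$$\mathbb 1[z_{u-(Qj+\varphi_i-\varphi_l)}=x],$$
and call the result $G^i_a(u)$. Also choose a set $\Gamma_i$ of three clocks other than $i$, and put
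$$B^i(u)=\sum_{l\in\Gamma_i}\mathbb 1[z_{u-(Q+\varphi_i-\varphi_l)}=1].$$
Define one generator by $S_0=0$ and
$$S_a=-3A+\sum_i\Big(G^i_a(u)+\big(A+b^i_a/3\big)B^i(u)\Big)\qquad(a\ne0).$$
It has order $r$, and its lags are positive and at most $2QN$.

**Step 2: Verify the generator at every position $u\ge-Q$.**

An indicator associated with slots $i\ne l$ can be nonzero only if
$$u+\varphi_l\equiv\varphi_i+\varphi_e\pmod Q\quad\text{for some slot }e. \tag{9}$$

If $u\equiv\varphi_{i_0}$, then (9) forces $i=i_0$ and $e=l$. Only the terms of slot $i_0$ remain, and $B^{i_0}(u)=3$. The scores are therefore those of slot $i_0$, as required.

Suppose $u$ is congruent to no offset. Then $l\notin\{i,e\}$ in (9). Two solutions satisfy $\{i,e,l'\}=\{i',e',l\}$ as multisets, so $l=l'$ and $\{i,e\}=\{i',e'\}$. At most two pairs $(i,l)$ can therefore contribute, and $\sum_iB^i(u)\le2$. For $a\ne0$, the score $S_a$ is at most $-A$ plus a constant independent of $A$. For sufficiently large $A$, the generator produces $0$, as required.

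**Step 3: Choose the prompts.**

Take $u_0\in[-Q,-1]$ with $u_0+T\equiv\varphi_{2J}\pmod Q$. For each history, use the $d$ tokens ending at $u_0$ as the prompt. By the first assumption, this prompt does not depend on $\lambda$. Its answer is $y^J_t$ with $t=\lfloor(u_0+T)/Q\rfloor\ge t_1-1$, which is the required label. ∎

## C Proof of Theorem A.1

### C.1 Sketch of proof

We count trajectories. We use the standard consequence of Sauer's lemma that $n$ functions of the form $\theta\mapsto\mathbb 1[\langle\theta,\mathbf x\rangle\ge\vartheta]$ on $\mathbb R^P$ take at most $(n+1)^P$ joint values.

For order one, we treat $\tau$ steps at once. The tokens generated within such a block select one of exponentially many thresholds $\vartheta$. We partition the parameters into types so that only $O(q^2\tau)$ of these thresholds are distinguishable on each type. This relies on two lemmas, proved in Section C.3.

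**Lemma C.1.** *Let $\theta'\in\mathbb R^h$, $\Theta=\{\langle\theta',\epsilon\rangle:\epsilon\in\{0,\pm1\}^h\}$, and $B=12h$. The positive differences of elements of $\Theta$ are covered by fewer than $3h$ intervals of the form $[\rho,B\rho)$ with $\rho>0$.*

**Lemma C.2.** *Let $Y\subseteq\mathbb R$ be nonempty, and suppose no difference of elements of $Y$ lies in any of these intervals. Then the functions $y\mapsto\mathbb 1[y\ge\vartheta]$ for $\vartheta\in\Theta$ have fewer than $6h$ distinct restrictions to $Y$.*

### C.2 Counting proof

Let $n=\operatorname{Gdim}\mathcal F_r$. There are $n$ prompts on which at least $2^n$ tuples of trajectories occur.

**Step 1: Prove the bound for general order.**

The scores are linear in a vector $\theta\in\mathbb R^P$, where $P=q^{r+1}\binom dr$. Each next token is determined by at most $q^2$ comparisons
$$\mathbb 1[S_a-S_{a'}\ge0]=\mathbb 1[\langle\theta,\mathbf x\rangle\ge0].$$
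Counting over all $q^d$ contexts gives $2^n\le(q^{d+2}+1)^P$. Hence $n=O(Pd\log q)$ and $\log n=O_r(\log(qd))$.

Counting one step at a time on the chosen prompts gives $2^n\le(nq^2+1)^{PT}$. Together, these estimates prove the first assertion.

From now on $r=1$, so $P=q^2d$. Every comparison vector satisfies $\mathbf x\in\{0,\pm1\}^P$ and $\|\mathbf x\|_1\le2d$.

**Step 2: Pass to bounded integer weights.**

Given $\theta_0$, impose $\langle\theta,\mathbf x\rangle\ge0$ for each comparison with $\langle\theta_0,\mathbf x\rangle\ge0$, and $\langle\theta,\mathbf x\rangle\le-1$ for each other comparison. The resulting polyhedron contains a positive multiple of $\theta_0$.

A minimal face of this polyhedron is the solution set of a subsystem of equalities. Solve that subsystem using a maximal nonsingular submatrix, setting the other coordinates to zero. By Cramer's rule, the solution has a common integer denominator and integer numerators of absolute value at most $(2d+1)^P$. Multiplying by the absolute value of the denominator preserves all comparisons. We may therefore assume
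$$\theta\in\mathbb Z^P,\qquad\|\theta\|_\infty\le(2d+1)^P.$$

**Step 3: Partition the weights into types.**

Let $\theta'$ consist of the $h=q^2\tau$ weights at lags at most $\tau$. For each value of $\theta'$, fix a cover as in Lemma C.1.

For each interval $[\rho,B\rho)$ of this cover, divide $[0,(B+1)\rho)$ into half-open pieces of length $\rho/(2d)$. The *type* of $\theta$ records $\theta'$ and, for every such $\rho$ and every coordinate $j$, the piece containing $\theta_j\bmod(B+1)\rho$. The number of types is at most
$$\big(2(2d+1)^P+1\big)^h\,\big(2d(B+1)\big)^{3hP}=2^{O(hP\log(qd))}. \tag{10}$$

Let $\theta$ and $\widetilde\theta$ have the same type, and let $\mathbf x$ be an integer vector with $\|\mathbf x\|_1\le2d$. Then $\langle\theta-\widetilde\theta,\mathbf x\rangle$ is at distance less than $\rho$ from a multiple of $(B+1)\rho$. In particular, it lies outside $[\rho,B\rho)$.

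By Lemma C.2, for each such $\mathbf x$, the functions
$$\theta\mapsto\mathbb 1[\langle\theta,\mathbf x\rangle\ge\vartheta],\qquad\vartheta\in\Theta, \tag{11}$$
have fewer than $6h$ distinct restrictions to a type.

**Step 4: Count the continuations over one block.**

Fix a type and all $n$ trajectories up to some time, and consider the next $\tau$ steps. In each comparison, the tokens at lags greater than $\tau$ are already known. They determine a vector $\mathbf x$ with $\|\mathbf x\|_1\le2d$. The other tokens contribute an element of $\Theta=-\Theta$.

Every comparison in the block thus has the form (11), where $\mathbf x$ belongs to a fixed list of at most $n\tau q^2=nh$ vectors. Its threshold is determined by the type and the tokens generated so far. By induction over the steps, the values of all functions (11) for this list determine the whole block.

On the fixed type, at most $6nh^2$ of these functions are distinct. There are therefore at most $(6nh^2+1)^P$ continuations. Multiplying over the blocks and using (10), we get
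$$2^n\le2^{O(hP\log(qd))}\,(6nh^2+1)^{P\lceil T/\tau\rceil}.$$
Since $\log n=O(\log(qd))$ by Step 1 and $h=q^2\tau\le q^2d$, the second assertion follows. ∎

### C.3 Proofs of Lemmas C.1 and C.2

*Proof of Lemma C.1.* Cover the positive differences greedily, starting each interval at the smallest uncovered difference. Suppose this produces at least $3h$ intervals. Their first $3h$ left endpoints satisfy $\rho_{i+1}\ge B\rho_i$ and $\rho_i=\langle\theta',v_i\rangle$ for some $v_i\in\{-2,\dots,2\}^h$.

Since $(B-1)\sum_{j<i}\rho_j<\rho_i$, the $B^{3h}$ sums $\sum_ic_i\rho_i$ with $c_i\in\{0,\dots,B-1\}$ are distinct. The corresponding integer vectors $\sum_ic_iv_i$ must then be distinct as well. Their entries have absolute value at most $6h(B-1)$, so there are at most
$$(12h(B-1)+1)^h\le B^{2h}$$
such vectors. This is a contradiction. ∎

*Proof of Lemma C.2.* Suppose $\vartheta_1<\dots<\vartheta_{6h}$ give distinct restrictions. Then there is $y_i\in Y\cap[\vartheta_i,\vartheta_{i+1})$ for each $1\le i<6h$. Put $\delta_i=\vartheta_{6h+1-i}-\vartheta_i>0$ for $1\le i\le3h$. We have
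$$\delta_{i+1}<y_{6h-i}-y_i<\delta_i\qquad(1\le i<3h).$$
There are fewer than $3h$ covering intervals, so two of the $\delta_i$ lie in the same one. That interval then contains a difference of elements of $Y$, which is a contradiction. ∎
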